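# A Nearest-Point Proof of the Boundedness Relations in Linear Semi-infinite Programming

Claude

*Autonomous unpublished manuscript*

A short, self-contained proof is given of Goberna's characterization of the nonempty bounded dual feasible sets in linear semi-infinite programming. As in the original theorem, the constraint vectors are bounded away from the origin and the homogeneous system is Farkas–Minkowski or compact. A single least-norm point decides all six conditions of the theorem. The same tool yields the companion theorems on the primal feasible set and on both optimal sets, under their original assumptions.

## 1. INTRODUCTION

Let $T$ be a nonempty index set, and let $R_+^{(T)}$ be the cone of functions $\lambda\colon T\to R_+$ with finite support, $\operatorname{supp}\lambda$. Our subject is the program

$$\operatorname{Inf}\ c'x\quad\text{s.t. } a_t'x\ge b_t,\qquad t\in T,\qquad x\in R^n, \tag{P}$$

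together with its Haar dual

$$\operatorname{Sup}\ \sum_t\lambda_tb_t\quad\text{s.t. }\sum_t\lambda_ta_t=c,\qquad \lambda\in R_+^{(T)}. \tag{D}$$

Their feasible sets are $F$ and $\Lambda$, their optimal sets are $F^*$ and $\Lambda^*$, and $v(\mathrm D)$ is the dual value. A subset of $R_+^{(T)}$ is *bounded* if one constant bounds all the coordinates of all its elements. Throughout, calling a feasible or optimal set bounded includes the assertion that it is nonempty.

Clark [3] showed that the two feasible sets of a finite dual pair are never both bounded. Extensions are due to Eckhardt [5], for a class of infinite linear systems, and to Duffin [4] and Karney [9], for convex programs. Goberna [6] characterized the boundedness of each of $F$, $\Lambda$, $F^*$ and $\Lambda^*$. His central result, Theorem 2.2 below, gives six equivalent conditions, the first being that $\Lambda$ is bounded. Later accounts include the monograph [7] and, for finite-dimensional conic programs, the paper [1], which derives the Clark–Duffin theorem from a conic form of Gordan's theorem.

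The proof of Theorem 2.2 in [6] consists of seven implications. Three of them are argued once for Farkas–Minkowski systems and again for compact systems, and the last splits further according to the behaviour of certain sequences. It imports a generalized Gordan theorem, a dimension formula and a result on relative interiors. One could instead appeal to the bipolar theorem for closed cones, but closedness would then have to be established separately for compact systems.

The proof below needs none of this. Each of the two hypotheses implies that the limits of the directions $a_t/\|a_t\|$ lie in the cone generated by the $a_t$. We take the point $z$ of least norm in the convex hull of these directions and their limits. If $z$ vanishes, all six conditions fail; otherwise they all hold. The argument depends only on Lemma 1.1 and can be read immediately after it. The remaining characterization theorems of [6] are included because the same lemma proves them.

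The ingredients are classical. Lemma 1.1 is the nearest-point argument behind the theorem on linear inequalities in Cheney [2, Chap. 1]; see also Wolfe [11]. For finite systems a nonzero $\|z\|$ is the margin of Goffin [8]. Ramdas and Peña [10] discuss its relations with inscribed balls and with sums of multipliers, and our estimates are semi-infinite versions of these. Bounding multipliers by means of a strict solution is a standard device, also used in [6]. What we contribute is the reduction of both hypotheses to one inclusion, and of the six conditions to one alternative.

We keep the notation of [6], with some abbreviations. The constraint system of (P) is $\sigma$. Its homogeneous part $\sigma_0=\{a_t'x\ge0,\ t\in T\}$ has solution set $F_0$, and

$$\Lambda_0=\Big\{\lambda\in R_+^{(T)}:\ \sum_t\lambda_ta_t=O_n\Big\}.$$

A *strict solution* satisfies every inequality strictly. We write $I$ for the set of indices $t$ with $a_t'x=b_t$ on all of $F$, and $I_0$ for the set of those with $a_t'x=0$ on all of $F_0$. For a nonempty finite $S\subset T$, the subscript $S$ refers to the programs obtained by retaining only the indices in $S$. Norms are euclidean.

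Let $M$ be the convex cone generated by the $a_t$, and $K$ the one generated by the vectors $\bar a_t=(a_t,b_t)$ and $e=(O_n,-1)$. Both contain the origin. A cone is *pointed* if it contains no line. The system $\sigma$ is *Farkas–Minkowski* (FM) if $F\neq\varnothing$ and $K$ is closed; thus $\sigma_0$ is FM exactly when $M$ is closed. Finally, $\sigma_0$ is *compact* if $\{\alpha_ta_t,\ t\in T\}$ is compact for some choice of numbers $\alpha_t>0$.

**LEMMA 1.1.** *If $U\subset R^p$ is nonempty and compact, then $\operatorname{conv}U$ has a point $z$ of least norm, and $u'z\ge\|z\|^2$ for every $u\in U$.*

*Proof.* We recall Carathéodory's reduction. If a convex combination $\sum\mu_iu^i$ has more than $p+1$ terms, there is a $\nu\neq0$ with $\sum\nu_i=0$ and $\sum\nu_iu^i=O_p$. Replacing $\mu$ by $\mu-\rho\nu$, where $\rho=\min\{\mu_i/\nu_i:\nu_i>0\}$, removes a term without changing the value. So $\operatorname{conv}U$ is a continuous image of the product of a simplex and $U^{p+1}$. It is therefore compact, and $z$ exists. For $u\in U$ and $0<\theta\le1$,

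$$0\le\theta^{-1}\big(\|z+\theta(u-z)\|^2-\|z\|^2\big)=2(u-z)'z+\theta\|u-z\|^2 .$$

Let $\theta\to0$. □

## 2. BOUNDED FEASIBLE SETS

The three theorems of this section carry the same numbers as in [6].

**THEOREM 2.1.** *For $F\ne\varnothing$, these conditions are equivalent:*

(I) *$F$ is bounded.*

(II) *$F_0=\{O_n\}$.*

(III) *$M=R^n$.*

(IV) *$F_S$ is bounded for some finite $S\subset T$.*

*When the $a_t$ span $R^n$, two more may be added:*

(V) *$I_0=T$.*

(VI) *$\bigcup_{\lambda\in\Lambda_0}\operatorname{supp}\lambda=T$.*

*Proof.* The implications (IV) → (I) → (II) follow from $F\subset F_S$ and $F+F_0\subset F$. If (III) holds and $x\in F_0$, then $v'x\ge0$ for every $v\in R^n$, which gives (II).

(II) → (III), (IV). The open sets $\{x:a_t'x<-\varepsilon\}$, for $t\in T$ and $\varepsilon>0$, cover the unit sphere. A finite subcover provides a finite $S$ and an $\varepsilon>0$ such that

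$$\min_{t\in S}a_t'x\le-\varepsilon\|x\|,\qquad x\in R^n. \tag{2.1}$$

Hence $\varepsilon\|x\|\le-\min_{t\in S}b_t$ on $F_S$, and (IV) holds. Given $\|v\|\le\varepsilon$, apply Lemma 1.1 to $\{a_t-v,\ t\in S\}$. By (2.1), $\|z\|^2\le-\varepsilon\|z\|-v'z\le0$. Thus $z=O_n$, so that $v\in\operatorname{conv}\{a_t,\ t\in S\}\subset M$. The cone $M$ contains a ball about the origin, whence (III).

(III) → (VI). Given $s\in T$, write $-a_s=\sum_t\lambda_ta_t$ with $\lambda\in R_+^{(T)}$, and increase $\lambda_s$ by one.

(VI) → (V). For $\lambda\in\Lambda_0$ and $x\in F_0$, the nonnegative numbers $\lambda_ta_t'x$ add up to zero, so each vanishes.

(V) → (II). Every $x\in F_0$ is orthogonal to the $a_t$, which span $R^n$. □

We come to the main result.

**THEOREM 2.2.** *Assume that $O_n\notin\operatorname{cl}\{a_t,\ t\in T\}$, that $\sigma_0$ is FM or compact, and that $\Lambda\ne\varnothing$. Then these conditions are equivalent:*

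(I) *$\Lambda$ is bounded.*

(II) *$\Lambda_0=\{0\}$.*

(III) *$M$ is pointed.*

(IV) *$\sigma_0$ has a strict solution.*

(V) *$I_0=\varnothing$.*

(VI) *$\dim F_0=n$.*

*Proof.* Put $\delta=\inf_t\|a_t\|>0$ and $U=\operatorname{cl}\{a_t/\|a_t\|,\ t\in T\}$, a compact set of unit vectors. Then

$$U\subset M. \tag{2.2}$$

Indeed, either $M$ is closed, or the set of directions $a_t/\|a_t\|$ is already closed, being the image of a compact set $\{\alpha_ta_t\}$ under $v\mapsto v/\|v\|$. Take $z\in\operatorname{conv}U$ as in Lemma 1.1.

*If $z=O_n$, all six conditions fail.* The origin is a convex combination of points of $U$. By (2.2), each of these points is a nontrivial nonnegative combination of the $a_t$. Substitution gives a $\gamma\in\Lambda_0$ with some $\gamma_s>0$, against (II). For $\lambda\in\Lambda$, the half-line $\{\lambda+\rho\gamma,\ \rho\ge0\}$ lies in $\Lambda$, against (I). Next,

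$$-a_s=\sum_{t\ne s}(\gamma_t/\gamma_s)\,a_t .$$

Thus $M$ contains $\pm a_s\neq O_n$, against (III). The same identity shows that $a_s'x=0$ for every $x\in F_0$, against (IV), (V) and (VI).

*If $z\ne O_n$, all six conditions hold.* The lemma gives

$$a_t'z\ge\|z\|^2\|a_t\|>0,\qquad t\in T. \tag{2.3}$$

So $z$ is a strict solution of $\sigma_0$, and $F_0$ contains the ball with centre $z$ and radius $\|z\|^2$. This proves (IV), (V) and (VI). Multiplying (2.3) by $\lambda_t$ and adding, we get

$$\Big(\sum_t\lambda_ta_t\Big)'z\ \ge\ \delta\|z\|^2\sum_t\lambda_t,\qquad\lambda\in R_+^{(T)}. \tag{2.4}$$

On $\Lambda$ the left side is the constant $c'z$, which proves (I). On $\Lambda_0$ it is zero, which proves (II). Lastly, (2.4) shows that $v'z>0$ for every nonzero $v\in M$, which proves (III). □

The proof also bounds the sum of the coordinates of a dual solution.

**COROLLARY 2.2.1.** *Under the assumptions of Theorem 2.2, let $\Lambda$ be bounded. Then, with $\delta$ and $z$ as above,*

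$$\sum_t\lambda_t\le\frac{\|c\|}{\delta\|z\|},\qquad\lambda\in\Lambda .$$

*Proof.* We are in the case $z\ne O_n$. Use (2.4) and $c'z\le\|c\|\,\|z\|$. □

The extension of Clark's theorem requires no assumption on $\sigma$.

**THEOREM 2.3.** *If $F$ is bounded, then $\Lambda$ is nonempty and unbounded.*

*Proof.* By Theorem 2.1, $M=R^n$. Hence there is a $\lambda\in\Lambda$, and the $a_t$ span $R^n$. Condition (VI) of that theorem provides a nonzero $\gamma\in\Lambda_0$, and $\lambda+\rho\gamma\in\Lambda$ for all $\rho\ge0$. □

*Remarks.*

(1) In Theorem 2.2 the hypothesis "FM or compact" serves only to obtain (2.2). The theorem remains true with (2.2) in its place.

(2) The inclusion (2.2) cannot simply be omitted.

EXAMPLE 2.1. Let $a_t=(\cos t,\sin t)$ for $0<t<\pi$, and $c=(0,1)$. The point $(0,1)$ is a strict solution of $\sigma_0$, yet $F_0$ is a half-line. The weights $1/(2\sin t)$ at $t$ and $\pi-t$, for $0<t<\pi/2$, show that $\Lambda$ is unbounded. Here $(\pm1,0)$ belong to $U$ but not to $M$.

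(3) The assumption $\delta>0$ cannot be omitted either; see [6, Example 2.3].

## 3. BOUNDED OPTIMAL SETS

The next two results are Theorems 4.1 and 4.2 of [6]. Their proofs use no duality theorem.

**THEOREM 3.1.** *For $F\ne\varnothing$, these conditions are equivalent:*

(I) *$F^*$ is bounded.*

(II) *The $a_t$ span $R^n$ and $\bigcup_{\lambda\in\Lambda}\operatorname{supp}\lambda=T$.*

(III) *$F_S^*$ is bounded for some finite $S\subset T$.*

(IV) *$c\in\operatorname{int}M$.*

*Proof.* Fix $x^0\in F$, and let $\hat\sigma$ be the consistent system obtained by adding $-c'x\ge-c'x^0$ to $\sigma$. We compare each condition with

$$y\in F_0,\quad c'y\le0\quad\Longrightarrow\quad y=O_n, \tag{3.1}$$

which is condition (II) of Theorem 2.1 for $\hat\sigma$.

(I) ↔ (3.1). If $y\in F_0$ and $c'y\le0$, then $F^*+y\subset F^*$, so (I) implies (3.1). Conversely, (3.1) makes the solution set of $\hat\sigma$ compact, by Theorem 2.1. The minimizers of $c'x$ on this set form $F^*$.

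(III) ↔ (3.1). By the preceding step, (III) says that (3.1) holds for some finite subsystem of $\sigma$. This implies (3.1) for $\sigma$. The converse follows from (2.1) applied to $\hat\sigma$.

(3.1) → (IV). By Theorem 2.1, $M$ and $-c$ generate $R^n$. Thus each $v\in R^n$ satisfies $v+\rho c\in M$ for some $\rho\ge0$. The choice $v=c$ gives $c\in M$, so $\rho$ may always be increased. One $\rho>0$ then serves all the signed coordinate vectors $\pm e^i$. Hence $M$ contains the convex hull of the points $c\pm\rho^{-1}e^i$, a neighbourhood of $c$.

(IV) → (II). The $a_t$ span $R^n$ because $M$ has interior points. For $s\in T$ and small $\varepsilon>0$ we have $c-\varepsilon a_s\in M$, which gives a $\lambda\in\Lambda$ with $\lambda_s\ge\varepsilon$.

(II) → (3.1). Let $y\in F_0$ and $c'y\le0$. Given $s\in T$, choose $\lambda\in\Lambda$ with $\lambda_s>0$. Then $0\le\lambda_sa_s'y\le c'y\le0$. So $y$ is orthogonal to every $a_s$, and $y=O_n$. □

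**THEOREM 3.2.** *Assume that $O_{n+1}\notin\operatorname{cl}\{\bar a_t,\ t\in T\}$, that $\sigma$ is FM, and that $\Lambda\ne\varnothing$. Then these conditions are equivalent:*

(I) *$\Lambda^*$ is bounded.*

(II) *$I=\varnothing$.*

(III) *$\Lambda_S^*$ is bounded for every finite $S\subset T$ with $\Lambda_S\neq\varnothing$.*

(IV) *$\dim F=n$.*

*Proof.* For $x\in F$ and $\lambda\in\Lambda$,

$$0\le\sum_t\lambda_t(a_t'x-b_t)=c'x-\sum_t\lambda_tb_t, \tag{3.2}$$

so $v(\mathrm D)$ is finite. Since $K$ is closed, $(c,v(\mathrm D))=\sum_t\lambda_t^*\bar a_t+\kappa e$ for some $\lambda^*\in R_+^{(T)}$ and $\kappa\ge0$. This $\lambda^*$ is feasible and has value $v(\mathrm D)+\kappa$, hence $\lambda^*\in\Lambda^*$.

Put $\delta=\inf_t\|\bar a_t\|>0$, and take $z$ from Lemma 1.1 for the set

$$U=\{e\}\cup\operatorname{cl}\{\bar a_t/\|\bar a_t\|,\ t\in T\}\subset K .$$

*If $z=O_{n+1}$, all four conditions fail.* As in Theorem 2.2, we obtain a nontrivial relation $\sum_t\gamma_t\bar a_t+\mu e=O_{n+1}$ with $\gamma\in R_+^{(T)}$ and $\mu\ge0$. Some $\gamma_s$ is positive, because $e\neq O_{n+1}$. For $x\in F$,

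$$0\le\sum_t\gamma_t(a_t'x-b_t)=-\mu\le0 .$$

So $\mu=0$ and $a_s'x=b_s$ on $F$. Here $a_s\ne O_n$, since otherwise $\bar a_s$ would vanish. Thus (II) and (IV) fail. The half-line $\{\lambda^*+\rho\gamma,\ \rho\ge0\}$ lies in $\Lambda^*$, and therefore also in $\Lambda_S^*$ for $S=\operatorname{supp}\lambda^*\cup\operatorname{supp}\gamma$. Thus (I) and (III) fail.

*If $z\ne O_{n+1}$, all four conditions hold.* We have $\eta=e'z\ge\|z\|^2>0$, so we may write $z=\eta\,(x^0,-1)$. With $\varepsilon=\|z\|^2/\eta$, the lemma gives

$$a_t'x^0-b_t\ge\varepsilon\|\bar a_t\|>0,\qquad t\in T .$$

Hence $x^0$ is a strict solution of $\sigma$, and $F$ contains the ball with centre $x^0$ and radius $\varepsilon$. This proves (II) and (IV). By (3.2),

$$\varepsilon\delta\sum_t\lambda_t\le c'x^0-\sum_t\lambda_tb_t,\qquad\lambda\in\Lambda .$$

The nonempty upper level sets of the dual objective on $\Lambda$ are therefore bounded, which proves (I). For finite $S$, regard $\Lambda_S$ as a subset of $\Lambda$. The upper level sets in $\Lambda_S$ are then compact. If $\Lambda_S\ne\varnothing$, the maximum is attained on a bounded set, which proves (III). □

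*Remark.* Condition (II) of Theorem 3.2 reads $I\ne\varnothing$ in the statement of [6, Theorem 4.2]. The proof given there shows that $I=\varnothing$ is intended.

## REFERENCES

1. T. AJAYI, A. GUPTE, A. KHADEMI, AND A. J. SCHAEFER, On strong duality, theorems of the alternative, and projections in conic optimization, arXiv:2009.06550.
2. E. W. CHENEY, "Introduction to Approximation Theory," McGraw–Hill, New York, 1966.
3. F. E. CLARK, Remark on the constraint sets in linear programming, *Amer. Math. Monthly* **68** (1961), 351–352.
4. R. J. DUFFIN, Clark's theorem on linear programs holds for convex programs, *Proc. Nat. Acad. Sci. U.S.A.* **75** (1978), 1624–1626.
5. U. ECKHARDT, Theorems on the dimension of convex sets, *Linear Algebra Appl.* **12** (1975), 63–76.
6. M. A. GOBERNA, Boundedness relations in linear semi-infinite programming, *Adv. in Appl. Math.* **8** (1987), 53–68.
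7. M. A. GOBERNA AND M. A. LÓPEZ, "Linear Semi-Infinite Optimization," Wiley, Chichester, 1998.
8. J.-L. GOFFIN, The relaxation method for solving systems of linear inequalities, *Math. Oper. Res.* **5** (1980), 388–414.
9. D. F. KARNEY, Clark's theorem for semi-infinite convex programs, *Adv. in Appl. Math.* **2** (1981), 7–12.
10. A. RAMDAS AND J. PEÑA, Towards a deeper geometric, analytic and algorithmic understanding of margins, arXiv:1406.5311.
11. P. WOLFE, Finding the nearest point in a polytope, *Math. Programming* **11** (1976), 128–149.
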